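# The Capacity of K-Receiver AWGN Broadcast Channels Whose Message Side Information Splits into Ordered Stars and Blocks of at Most Three Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of a class of AWGN broadcast channels with any number of receivers, where each receiver requests one private message and may already hold others. We sort the receivers by noise level and cut them into consecutive blocks so that no receiver knows a message of a stronger block. Our result applies whenever each block has at most three receivers or is an *ordered star*. In an ordered star, only the weakest member knows messages of stronger receivers, and the members that know its message, if any, are the strongest in the block. The class contains every $K$-receiver channel in which a single receiver has side information, whichever messages it knows. It also contains all 64 three-receiver configurations, of which 52 were solved in published work.

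## I. Introduction

This paper concerns private messages sent to $K$ receivers over an additive white Gaussian noise broadcast channel (AWGN BC), when receivers hold some of each other's messages in advance.

### A. Background

Without side information, superposition coding is optimal for every $K$ [1]. With side information, the capacity region is known when every receiver decodes all messages [2], and for two receivers [3]. For three receivers, Yoo, Liu and Xue approximated it to within a constant gap [4].

The difficult situation arises when a weak receiver knows the message of a strong receiver and a receiver between them does not. The weak and the intermediate receiver then benefit from opposite orders of the layers.

### B. Existing Results and Contributions

Asadi, Ong and Johnson [5] divided the 64 three-receiver configurations into eight groups. Their main theorem gives the capacity region for six groups, or 48 configurations. Their journal paper [6] raised the count to 52, leaving group 4 and half of group 7 open. Sima and Chen [7] independently solved 46 of these 52. They also gave an outer bound for any $K$ that assigns a power band to each of several sets of receivers. Our decomposition into blocks uses the same entropy power argument, which goes back to Bergmans [1].

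We extend the theorem of [5] to any number of receivers, under the block condition stated in the abstract. The main new part is the exact region of an ordered star of any size. There, the messages that the weakest receiver knows may be interleaved arbitrarily with those it does not know. The three-receiver case of this interleaving belongs to the open group 4. For $K=3$ the block condition always holds. We make no claim about blocks of four or more receivers that are not ordered stars.

Our schemes use Marton and Gelfand–Pinsker coding [8], [9] with Costa's auxiliary variables [10], together with multiplexing and index coding as in [5]–[7]. The converse borrows three ideas:

- An artificial noise level can be tuned to make two variables conditionally independent. This is due to Ozarow [11]; see also the auxiliary receivers of Gohari and Nair [12].
- Gaussian and non-Gaussian inputs can be compared through a single-crossing property [13].
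- Optimality conditions of a Gaussian scheme can be used to build a matching converse [14].

We introduce a two-dimensional array of artificial noise levels, and a fixed-point argument that makes all the resulting inequalities tight at once.

## II. AWGN BC with Side Information

Receiver $i\in\{1,\dots,K\}$ observes $X^n+Z_i^n$, where $Z_i^n$ is i.i.d. $\mathcal N(0,N_i)$ and $0<N_1\le\dots\le N_K$. We call lower-indexed receivers stronger. The messages $M_i$ are independent and uniform, with rates $R_i$ in nats. The codeword is a function of the messages and satisfies $E\|X^n\|^2\le nP$.

Receiver $i$ requests $M_i$ and knows $M_j$ for $j\in\mathcal O_i$, where $i\notin\mathcal O_i$. The capacity region is the closure of the rate tuples achievable with vanishing average error probability.

The side information graph has an arc $(i,j)$ whenever $j\in\mathcal O_i$. The arc is *backward* if $j<i$. We write
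$$C(u)=\tfrac12\log(1+u),\qquad \Gamma_i(q,Q)=\tfrac12\log\frac{Q+N_i}{q+N_i}.$$

## III. Problem Classification

Place a cut between $i$ and $i+1$ whenever no receiver in $\{i+1,\dots,K\}$ knows any of $M_1,\dots,M_i$. The resulting intervals are the *blocks*. Arcs from stronger blocks to weaker blocks are unrestricted. The definitions below involve only arcs inside a block.

**Ordered stars.** Label a block of $m+1\ge2$ receivers as $1,\dots,m,*$, from strongest to weakest. It is an ordered star if:

1. every backward arc starts at $*$; and
2. the members that know $M_*$ are exactly $1,\dots,f$, for some $0\le f\le m$.

The other forward arcs are arbitrary. Let $A$ be the set of members whose messages $*$ knows, and let $B=\{1,\dots,m\}\setminus A$. Since the block contains no cut, $1\in A$. The letters $a$ and $b$ denote elements of $A$ and $B$.

**Other small blocks.** Every two-receiver block is an ordered star. A three-receiver block $\{1,2,3\}$ that is not an ordered star has one of two types.

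- *Type I:* at most one backward arc is missing. If that arc is $(j,i)$, then $j$ knows the message of the third member. (For $(j,i)=(2,1)$, the block would otherwise be an ordered star.)
- *Type II:* the only backward arc is $(3,1)$, and $M_3$ is known to receiver 2 but not to receiver 1.

## IV. Transmission Schemes

We first describe the schemes and state the capacity region. We then specialize it, and compare it with the published inner bound for group 4.

### A. Deriving the Capacity for Ordered Stars and Small Blocks

Each block is assigned a power band $[q,Q]$. Its signal has power $Q-q$. Its receivers remove the signals of weaker blocks and treat those of stronger blocks, of total power $q$, as noise.

An ordered star uses $m$ layers. Receiver $i$ decodes layers $m,m-1,\dots,i$, while receiver $*$ decodes only the layers in $A$. Call $(a,b)$ a *cell* if $a<b$. For each cell, one of the two layers is dirty-paper coded against the other, for a design noise level $t_{ab}$ that need not be the noise level of any receiver.

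The parameters are:

- powers $z_1,\dots,z_m\ge0$ with sum $Q-q$;
- numbers $t_{ab}\in[N_b,N_*]$ that are *monotone*, meaning nonincreasing in $a$ and nondecreasing in $b$;
- a set $D$ of cells, closed under decreasing $a$ and increasing $b$, on which $t_{ab}=N_*$. These are the cells in which $b$ is encoded before $a$.

Let $T_i=\{i+1,\dots,m\}$ for $0\le i\le m$, and let $S_{ab}=A_{>a}\cup B_{>b}$. Write $Si$ for $S\cup\{i\}$. The sets $T_i$ and $S_{ab}a$ are all distinct, and we call them *states*.

Each state has a power level. Set $p(T_i)=q+z_1+\dots+z_i$. Then visit the cells in increasing order of $b-a$. With $S=S_{ab}$ and $t=t_{ab}$, define $p(Sa)$ by
$$\frac1{p(Sa)+t}+\frac1{p(Sb)+t}=\frac1{p(S)+t}+\frac1{p(Sab)+t}.\tag{1}$$

We call the pairs $(T_i,T_{i-1})$ *edges*, and each cell creates two further edges, $(S,Sa)$ and $(Sa,Sab)$. When a cell is visited, $(S,Sb)$ and $(Sb,Sab)$ are already edges. Thus (1) is well defined, and by induction both $p(Sa)$ and $p(Sb)$ lie in $[p(Sab),p(S)]$.

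For an edge $(S,Si)$ let
$$\gamma(S,i,N)=\tfrac12\log\frac{p(S)+N}{p(Si)+N}.$$
For a cell, again with $S=S_{ab}$, let
$$c_{ab}=\gamma(S,b,t_{ab})-\gamma(Sa,b,t_{ab})=\gamma(S,a,t_{ab})-\gamma(Sb,a,t_{ab}).\tag{2}$$
With all sums taken over cells, the layer rates are
$$\begin{aligned}
x_a&=\gamma(T_a,a,N_a)+\textstyle\sum_{b:(a,b)\notin D}c_{ab},\\
x_b&=\gamma(T_b,b,N_b)-\textstyle\sum_{a:(a,b)\notin D}c_{ab},\\
y_a&=\gamma(A_{>a},a,N_*)-\textstyle\sum_{b:(a,b)\in D}c_{ab}.
\end{aligned}\tag{3}$$

The *star region* is the convex hull, over all parameters, of the nonnegative tuples satisfying
$$\begin{gathered}
R_b\le x_b,\qquad R_*\le\textstyle\sum_a r_a,\\
R_a\le x_a+s_a\quad(a\le f),\qquad R_a\le x_a-r_a\quad(a>f),
\end{gathered}\tag{4}$$
for some $0\le r_a\le y_a$ and $s_a\ge0$ with $\sum_{a\le f}s_a\le\sum_{a>f}r_a$. Here $r_a$ is the rate of the part of $M_*$ carried by layer $a$. The extra rates $s_a$ come from XORing bits of $M_a$ onto those parts.

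For types I and II we also need the acyclic-set constraints of [4]:
$$\sum_{i\in\mathcal V}R_i\le\Gamma_{\min\mathcal V}(q,Q)\tag{5}$$
for every nonempty subset $\mathcal V$ of the block that induces an acyclic subgraph.

**Table I. The region of a block on the band $[q,Q]$**

| Block | Region |
|---|---|
| One receiver $i$ | $R_i\le\Gamma_i(q,Q)$ |
| Ordered star | The star region |
| Type I | (5) and, if the backward arc $(j,i)$ is missing, $R_i\le\Gamma_i(q,u)$ and $R_j\le\Gamma_j(u,Q)$ for some $u\in[q,Q]$ |
| Type II | (5), intersected with the star region of the block obtained by adding the arc $(1,3)$ |

For a channel with only three receivers, the type I row restates results of [5], [6].

**Theorem 1.** *Consider a $K$-receiver AWGN BC with blocks $1,\dots,J$, from strongest to weakest. Suppose that each block is an ordered star or has at most three receivers. A nonnegative rate tuple is in the capacity region if and only if there are $0=q_0\le q_1\le\dots\le q_J\le P$ such that the rates of each block $k$ lie in its region in Table I on the band $[q_{k-1},q_k]$.*

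*Proof:* See the Appendix. ∎

### B. One Informed Receiver, and Groups 4 and 7

**Corollary 1.** *Theorem 1 gives the capacity region (i) for every $K$, when only one receiver has side information, and (ii) for all 64 configurations with $K=3$.*

*Proof:* In (i), at most one block has more than one member, and it is an ordered star with $f=0$. In (ii), every block has at most three members. ∎

For group 4 of [5], we have $A=\{1\}$, $B=\{2\}$ and one cell. With $z=z_1$, $t\in[N_2,N_3]$ and $D=\varnothing$, the rates (3) are
$$x_1=C\Big(\frac z{N_1}\Big)+c,\qquad x_2=C\Big(\frac{P-z}{z+N_2}\Big)-c,\qquad y_1=C\Big(\frac{P-p}{p+N_3}\Big),\tag{6}$$
where
$$c=C\Big(\frac{z(P-z)}{(z+t)^2}\Big),\qquad \frac1{p+t}=\frac1t+\frac1{P+t}-\frac1{z+t}.$$
The four open members of group 7 are ordered stars with $A=\{1,2\}$ and no cell.

### C. Demonstrating the Looseness of the Existing Inner Bound

Take $\mathcal O_1=\{3\}$, $\mathcal O_2=\varnothing$, $\mathcal O_3=\{1\}$, $(N_1,N_2,N_3)=(1,2,4)$ and $P=10$. The inner bounds of [6, Theorem 2] and [7, Theorem 2] give one power interval to receiver 2 and the rest jointly to receivers 1 and 3. Their points therefore satisfy
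$$10R_1+27R_2+20R_3\le\frac12\int_0^{10}\max\Big\{\frac{10}{u+1}+\frac{20}{u+4},\ \frac{27}{u+2}\Big\}\,du<24.6.$$
The two expressions in the maximum cross at $u=1$ and $u=4$.

Choosing $z=2$ and $t=3$ in (6) gives the rates $\frac12\big(\log\frac{123}{25},\log\frac{75}{41},\log\frac{287}{118}\big)$. Their weighted sum exceeds $25$, so those inner bounds are not tight.

## V. Conclusion

We have found the capacity region for any number of receivers when each block is an ordered star or has at most three members. The blocks interact only through their power bands. Within an ordered star, Gaussian dirty paper coding with one design noise level per cell is optimal. Larger blocks of other forms are not covered.

## Appendix

We prove four lemmas and then Theorem 1. Lemma 1 supplies the auxiliary variables for achievability. Lemmas 2–4 give the converse for ordered stars.

### A. Lemmas

**Lemma 1.** *Fix the parameters of an ordered star. There are jointly Gaussian $U_1,\dots,U_m$ with nonsingular covariance, a linear combination $X$ of them with variance $Q-q$, and an encoding order with the following property. Let $E_i$ be the set of layers preceding $i$, and let $Y_i$ be $X$ plus independent $\mathcal N(0,q+N_i)$ noise. Then*
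$$x_i=I(U_i;Y_i,U_{T_i})-I(U_i;U_{E_i}),\qquad y_a=I(U_a;Y_*,U_{A_{>a}})-I(U_a;U_{E_a}).\tag{7}$$
*Moreover, $x_b\ge0$ and $x_a\ge y_a\ge0$. All these rates are positive if all $z_i$ are positive.*

*Proof:* View centered Gaussian variables as vectors, with covariance as the inner product. Take orthonormal $\xi_1,\dots,\xi_m$ and $X=\sum_i\sqrt{z_i}\,\xi_i$. Attach $\xi_i$ to the edge $(T_i,T_{i-1})$, and let $H(T_i)=\operatorname{span}(\xi_{i+1},\dots,\xi_m)$.

Visit the cells in the order used for (1). We maintain the property that the inner product of $X$ with an edge's vector is the square root of the drop in $p$ along that edge. Let $\xi$ and $\zeta$ be the vectors on $(S,Sb)$ and $(Sb,Sab)$. Put
$$v=p(S)-p(Sb),\quad u=p(Sb)-p(Sab),\quad k=p(Sab)+t_{ab},\quad \phi=\arctan\frac{\sqrt{uv}}{k+u}.$$
Attach $\zeta'=\zeta\cos\phi+\xi\sin\phi$ to $(S,Sa)$ and $\xi'=\xi\cos\phi-\zeta\sin\phi$ to $(Sa,Sab)$. Set $H(Sa)=H(S)\oplus\operatorname{span}\zeta'$. Then $\langle X,\xi'\rangle=k\sqrt v\cos\phi/(k+u)$, so
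$$\frac1{k+\langle X,\xi'\rangle^2}=\frac{(k+u)^2+uv}{k(k+u)(k+u+v)}=\frac1k+\frac1{k+u+v}-\frac1{k+u}.$$
By (1), the property is maintained. Substitution in (2) gives $c_{ab}=-\log\cos\phi$.

Let $U_b=\xi_b$, and let $U_a$ be the vector on the edge $(A_{>a},A_{\ge a})$. In each cell,
$$\xi\equiv\xi'\cos\phi\pmod{H(Sa)},\qquad \zeta'\equiv\zeta\cos\phi\pmod{H(Sb)}.$$
Follow the cells with a fixed $b$, or with a fixed $a$. On every edge $(S,Si)$, we find that $U_i$ is a nonzero multiple of the edge's vector modulo $H(S)$. Hence $H(S)=\operatorname{span}U_S$ for every state, and
$$\gamma(S,i,N_j)=I(U_i;Y_j\mid U_S),\qquad c_{ab}=I(U_a;U_b\mid U_{S_{ab}}).$$

Encode each of $A$ and $B$ in decreasing order, with $b$ before $a$ exactly when $(a,b)\in D$. The closure property of $D$ makes this a total order. The chain rule gives
$$I(U_b;U_{E_b}\mid U_{T_b})=\sum_{a:(a,b)\notin D}c_{ab},\qquad I(U_a;U_{T_a}\mid U_{E_a})=\sum_{b:(a,b)\notin D}c_{ab},$$
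$$I(U_a;U_{E_a}\mid U_{A_{>a}})=\sum_{b:(a,b)\in D}c_{ab}.$$
Since $T_b\subseteq E_b$ and $A_{>a}\subseteq E_a\subseteq T_a$, this proves (7). In turn, (7) gives $x_a\ge y_a$.

Because $t_{ab}=N_*$ on $D$, (2) telescopes to $y_a=\gamma(E_a,a,N_*)\ge0$. For $x_b$, subtract the $c_{ab}$ from $\gamma(T_b,b,N_b)$ in decreasing order of $a$. The numbers $t_{ab}\ge N_b$ are nondecreasing in this order, and $\gamma$ is nonincreasing in the noise level. So at least $\gamma(S_{ab}a,b,t_{ab})\ge0$ remains after each step. If all $z_i>0$, every edge has a positive drop and these bounds are positive. ∎

For the converse, fix a code of length $n$. Let $Y(N)=X^n+\sqrt N Z^n$, with $Z^n$ standard Gaussian. For a collection $W$ of messages, put
$$g_W(N)=\tfrac1n h(Y(N)\mid W)-\tfrac12\log2\pi e.$$
Also put $\ell_u(N)=\frac12\log(u+N)$ for $u\ge0$. Below, $\sigma$ is a finite signed combination of point masses $\delta_N$ on $(0,\infty)$, and $G(N)=\sigma((0,N])$.

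**Lemma 2.**

*(a) Suppose $g_W(\tau)=\ell_u(\tau)$. Then $g_W\ge\ell_u$ on $[\tau,\infty)$ and $g_W\le\ell_u$ on $(0,\tau]$. If $\sigma$ is supported on $(0,\tau]$ and $G\ge0$, then $\int g_W\,d\sigma\le\int\ell_u\,d\sigma$.*

*(b) Suppose that, for some $\tau>0$, $G\ge0$ on $(0,\tau)$ and $G\le0$ on $(\tau,\infty)$. If $\int(u+N)^{-1}d\sigma=0$, then $\int g_W\,d\sigma\le\int\ell_u\,d\sigma$.*

*Proof:* Let $\mathsf J$ denote the trace of the Fisher information matrix. We use de Bruijn's identity, $\frac d{dN}h(Y(N))=\frac12\mathsf J(Y(N))$. We also use Stam's inequality, $\mathsf J(V+V')\le\alpha^2\mathsf J(V)+(1-\alpha)^2\mathsf J(V')$ for independent $V,V'$ and $\alpha\in[0,1]$ [15].

Apply both conditionally on $W$, average over $W$, and optimize $\alpha$. This gives
$$g_W'(N)=\frac1{2(\pi(N)+N)}$$
with $\pi$ nondecreasing. Also $\pi\ge0$, because $\mathsf J(Y(N)\mid W)\le n/N$.

Let $\Delta_u=g_W-\ell_u$. Its derivative has the sign of $u-\pi(N)$. It tends to zero at infinity, since $\ell_0\le g_W\le\ell_P$.

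(a) The derivative $\Delta_u'$ can change sign only from positive to negative, and $\Delta_u$ vanishes at $\tau$ and at infinity. Thus $\Delta_u\ge0$ on $[\tau,\infty)$ and $\pi(\tau)\le u$. The latter gives $\Delta_u'\ge0$, and so $\Delta_u\le0$, on $(0,\tau]$. Finally, $\int\Delta_u\,d\sigma=-\int_0^\tau G\Delta_u'\,dN\le0$.

(b) For $v=\pi(\tau)$ we have $\int\Delta_v\,d\sigma=-\int_0^\infty G\Delta_v'\,dN\le0$. It remains to show that $\varphi(v)=\int\ell_v\,d\sigma$ is largest at $v=u$. We have
$$2(v+\tau)^2\varphi'(v)=\int_0^\infty G(N)\Big(\frac{v+\tau}{v+N}\Big)^2dN.$$
By the signs of $G$, the right side is nonincreasing in $v$. By assumption it vanishes at $u$. ∎

We next attach a signed measure to each state. Fix a continuous function $\lambda:[0,\infty)\to[0,\infty)$ such that $\lambda(u)$ is nonincreasing and $u+\lambda(u)$ is nondecreasing. Given weights $\beta_1,\dots,\beta_m\ge0$, let
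$$\lambda_a=\lambda(\beta_a),\quad \nu_a=\beta_a+\lambda_a,\quad w_{ab}=\min\{(\beta_b-\beta_a)^+,\lambda_a\},\quad \omega_{ab}=w_{ab}\delta_{t_{ab}}.$$
Let $a^-$ be the preceding element of $A$, or $0$ if there is none. Let $b^+$ be the next element of $B$, or $\infty$ if there is none. On these boundaries set $t_{0b}=t_{a\infty}=t_{0\infty}=N_*$, $w_{0b}=w_{0\infty}=0$, $\beta_\infty=\infty$ and $w_{a\infty}=\lambda_a$. Define
$$\sigma(S_{ab}a)=\omega_{ab}+\omega_{a^-b^+}-\omega_{a^-b}-\omega_{ab^+},\tag{8}$$
$$\sigma(T_i)=\beta_i\delta_{N_i}-\mathbf 1_{i\in B}\,\omega_{ai}+\omega_{ab}-\beta_{i+1}\delta_{N_{i+1}}-\mathbf 1_{i+1\in A}\,\omega_{i+1,b}.\tag{9}$$
In (9), $a$ is the largest element of $A$ not exceeding $i$, and $b$ is the smallest element of $B\cup\{\infty\}$ exceeding $i$. For $i=m$ keep only the first three terms, and for $i=0$ only the last two.

Collecting the terms of each state shows that, for arbitrary functions $g_S$,
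$$\begin{aligned}\sum_S\int g_S\,d\sigma(S)={}&\sum_i\beta_i(g_{T_i}-g_{T_{i-1}})(N_i)+\sum_a\lambda_a(g_{A_{>a}}-g_{A_{\ge a}})(N_*)\\&+\sum_{\text{cells}}w_{ab}\,(g_{S_{ab}a}+g_{S_{ab}b}-g_{S_{ab}}-g_{S_{ab}ab})(t_{ab}).\end{aligned}\tag{10}$$

Call a state *inner* if it is neither $T_0$ nor $T_m$. Call the weights *ordered* if, for all $i<j$,
$$\beta_i\le\nu_j\ \text{ when } i\in B,\ j\in A,\qquad\qquad \beta_i\le\beta_j\ \text{ otherwise}.\tag{11}$$

**Lemma 3.** *For ordered weights, the measure of every inner state has total mass at most zero. If $t$ is also monotone, these measures satisfy the sign condition on $G$ in Lemma 2(b). Furthermore, $\sigma(T_m)$ has $G\ge0$, and $\sigma(T_0)\le0$.*

*Proof:* We have $w_{ab}=\min\{\beta_b,\nu_a\}-\beta_a$, and $\nu_a$ is nondecreasing in $a$.

The mass of (8) is $w_{1b}-w_{1b^+}\le0$ if $a=1$. Otherwise it is $\psi(\beta_b)-\psi(\beta_{b^+})\le0$, where $\psi(u)=\min\{u,\nu_a\}-\min\{u,\nu_{a^-}\}$ is nondecreasing.

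The first three terms of (9) have mass $\beta_i$ if $i\in B$ and $\beta_i>\nu_a$, and mass $\min\{\beta_b,\nu_a\}$ otherwise. By (11), this mass is at most $\beta_b$, and it is also at most $\nu_{i+1}$ when $i+1\in A$. The last two terms have mass $-\beta_b$ if $i+1\in B$, and $-\min\{\beta_b,\nu_{i+1}\}$ otherwise. So the total is at most zero.

For monotone $t$, the atoms of (8) lie in $[t_{ab},t_{a^-b^+}]$, and those of (9) lie in $[N_i,t_{ab}]$. Positive atoms occur only at the endpoints. Thus $G$ is zero before the interval, nonincreasing in its interior, and nonpositive after it. This gives the sign condition.

The only possible negative atom of $\sigma(T_m)$ has size $w_{am}\le\beta_m$ and lies at $t_{am}\ge N_m$, so $G\ge0$. The claim about $T_0$ is immediate. ∎

Put $F(S)=\int(p(S)+N)^{-1}d\sigma(S)$.

**Lemma 4.** *Given $\mu_1>0$ and $\mu_2,\dots,\mu_m\ge0$, there are powers $z$, a monotone array $t$ and ordered weights $\beta$ such that:*

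1. *$\beta_i\ge\mu_i$, with equality whenever $z_i>0$;*
2. *$t_{ab}=N_*$ whenever $\beta_b>\nu_a$;*
3. *$F(S)=0$ for every inner state.*

*Proof:* Assume first that $N_1<\dots<N_m<N_*$ and $\lambda>0$.

*Step 1: A fixed point.* Let $z$ range over its simplex, $t_{ab}$ over $[N_b,N_*]$, and $\beta_i$ over $[0,L_i]$, where
$$L_1=\max_i\mu_i,\qquad L_{i+1}=(L_i+\lambda(0))(Q+N_*)/N_1.$$
The levels $p(S)$ are continuous on this compact convex set, as (1) does not require monotonicity of $t$. Define a continuous vector field $\Psi$ by
$$\begin{aligned}
\Psi[z_i]&=\mu_i-\beta_i,\\
\Psi[t_{ab}]&=\min\{F(S_{ab}a),\ t_{a^-b}-t_{ab},\ t_{ab^+}-t_{ab}\},\\
\Psi[\beta_1]&=\max_i\big(\mu_i-\max\{\beta_1,\beta_i\}\big),\\
\Psi[\beta_j]&=\max\{F(T_{j-1}),\ \max_{i<j}\chi_{ij}\}\qquad(j\ge2),
\end{aligned}$$
where $\chi_{ij}$ is the left side minus the right side of the inequality for $(i,j)$ in (11).

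The map that adds $\Psi$ and projects back onto the set has a fixed point, by Brouwer's theorem. At that point, $z$ is supported on the maximizers of $\mu_i-\beta_i$. Each other coordinate has $\Psi\le0$ unless it is at its upper endpoint, and $\Psi\ge0$ unless it is at its lower endpoint.

We have $\Psi[\beta_j]\ge0$ at $\beta_j=0$, using $\chi_{1j}=\beta_1$ when $j\ge2$. We have $\Psi[\beta_j]\le0$ at $\beta_j=L_j$, by the choice of $L_j$. Hence every $\Psi[\beta_j]$ is zero at the fixed point. It follows that the weights are ordered and
$$F(T_i)\le0\qquad(1\le i<m).\tag{12}$$
Since $1\in A$, all $\beta_i\ge\beta_1$. Thus $\max_i(\mu_i-\beta_i)=0$, which proves claim 1. In particular, all weights are positive.

*Step 2: The array.* The array $t$ is monotone. Indeed, $t_{ab}\le\min\{t_{a^-b},t_{ab^+}\}$ follows from $\Psi[t_{ab}]\ge0$ when $t_{ab}>N_b$, and it is trivial when $t_{ab}=N_b$.

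Suppose $t_{ab}$ equals this minimum. We show that $F(S_{ab}a)\le0$. For $a=1$, the measure (8) is then $(w_{1b}-w_{1b^+})\delta_{t_{1b}}\le0$. For $a>1$, write $\rho_{ij}=(p(S_{ab}a)+t_{ij})^{-1}$ and $\rho=\rho_{a^-b^+}$. The mass bound of Lemma 3 gives
$$F(S_{ab}a)\le w_{ab}(\rho_{ab}-\rho)-w_{a^-b}(\rho_{a^-b}-\rho)-w_{ab^+}(\rho_{ab^+}-\rho).$$
The three differences are nonnegative, the first equals one of the others, and $w_{ab}\le\min\{w_{a^-b},w_{ab^+}\}$. So the right side is nonpositive.

We always have $\Psi[t_{ab}]\le0$, since at $t_{ab}=N_*$ this holds by definition. Therefore
$$F(S_{ab}a)\le0,\quad\text{with equality if }t_{ab}>N_b.\tag{13}$$

Next,
$$\beta_b\ge\nu_a\ \Longrightarrow\ t_{ab}=N_*.\tag{14}$$
To see this, use induction on decreasing $b-a$. The other three pairs in (8) satisfy the same hypothesis or lie on the boundary. So (8) equals $\lambda_a(\delta_{t_{ab}}-\delta_{N_*})$, and (13) forces $t_{ab}=N_*$. This proves claim 2.

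*Step 3: No $t_{ab}$ is at its lower endpoint.* By (12), the following is impossible for $1\le i<m$, since it would give $F(T_i)>0$:

> (†) $\sigma(T_i)=\beta_i\delta_{N_i}-\eta$, where $\eta$ is a nonnegative measure on $[N_i,\infty)$ with mass at most $\beta_i$ and an atom at $N_{i+1}$.

Suppose $t_{ab}=N_b$. By monotonicity we may take $a$ to be the largest element of $A$ below $b$. By (14), $w_{ab}=\beta_b-\beta_a$. Then (†) holds with $i=b-1$ and $\eta=\beta_a\delta_{N_b}+\mathbf 1_{i\in B}\,\omega_{ai}$, a contradiction. Hence equality holds in (13) for every cell.

*Step 4: The inequalities (11) are strict.* By monotonicity of the weights, an equality in (11) implies one of four cases. Each leads to (†).

- *$\beta_a=\beta_b$ with $b=a+1$.* Then $\omega_{ab}=0$. Take $i=a$.
- *$\beta_b=\beta_{b^+}$.* Equality in (13) and induction on increasing $a$ give $\omega_{ab}=\omega_{ab^+}$ for all $a<b$. Take $i=b$. The second and third terms of (9) cancel, and $\eta$ has mass at most $\beta_{b^+}=\beta_i$.
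- *$\beta_{a^-}=\beta_a$.* Equality in (13) and induction on decreasing $b$ give $\omega_{a^-b}=\omega_{ab}$ for all $b>a$. Take $i=a-1$. The third and fifth terms of (9) cancel, leaving $\eta=\beta_{a^-}\delta_{N_a}+\mathbf 1_{i\in B}\,\omega_{a^-i}$, of mass at most $\beta_i$.
- *$\beta_i=\nu_{i+1}$ with $i\in B$ and $i+1\in A$.* By (14), the second and third terms of (9) cancel. The remaining $\eta$ has mass at most $\nu_{i+1}=\beta_i$.

Thus every $\chi_{ij}$ is negative, and $\Psi[\beta_j]=0$ gives $F(T_{j-1})=0$. This proves claim 3.

In general, replace $N_i$, $N_*$ and $\lambda$ by $N_i+i\epsilon$, $N_*+(m+1)\epsilon$ and $\lambda+\epsilon$. The solutions stay bounded as $\epsilon\to0$, and every conclusion of the lemma passes to a subsequential limit. ∎

### B. Proof of Theorem 1

We begin with the steps shared by all blocks.

**Achievability: the common code.** Each block uses jointly Gaussian layer variables, independent across blocks. The channel input is the sum of the block signals, and weaker blocks are encoded first. A block whose band has zero width sends nothing. By continuity we may assume that all other layer powers are positive, and we back off all rates and the total power slightly.

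We use the standard random code of [8], [9]; see [16, Chs. 3, 7 and 8], including the quantization argument for Gaussian alphabets. For each index of layer $l$, generate a bin of $e^{n(I(U_l;U_{E_l})+\epsilon)}$ independent codewords. The encoder picks from the designated bin a codeword jointly typical with those already picked.

A receiver with output $Y$ and codewords for a set $T$ of other layers *tests* an index by searching its bin for a jointly typical codeword. The *exponent* of this test is
$$\kappa=I(U_l;Y,U_T)-I(U_l;U_{E_l}).$$
If $\kappa>0$, the covering and packing lemmas give two facts. First, with probability tending to one, encoding succeeds and the true index returns the true codeword. Second, any other index passes with probability at most $e^{-n(\kappa-\epsilon')}$, where $\epsilon'\to0$ with $\epsilon$. The second bound holds conditionally on the output and on the other layers' codebooks, because unused bins are independent of them.

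We give each layer a *payload* and a *nominal rate* $\bar\kappa$. Its index is a uniformly random function of its payload, with rate just below $\bar\kappa$. A wrong payload then passes with probability at most $e^{-n(\min\{\kappa,\bar\kappa\}-\epsilon'')}$, with $\epsilon''$ arbitrarily small. These bounds multiply over successively tested layers and over independently coded time-sharing segments.

In each scheme below, the nominal rate of a layer is its exponent at some receiver of the block, given the block's higher-numbered layers. Every receiver in a stronger block can therefore decode all the codewords in decreasing order, without side information. So it suffices to treat one block on its band. Time sharing in different blocks is combined by a common refinement of the segments.

**Converse: the bands.** Given a code, let $\bar R_i=\frac1nI(M_i;Y(N_i)\mid M_{\mathcal O_i})$. By Fano's inequality, $\bar R_i\ge R_i-o(1)$ along any reliable sequence of codes. The region in Theorem 1 is closed under decreasing rates. It is also compact, by continuity of (1)–(5) and Carathéodory's theorem. It is thus enough to show that it contains $\bar R$.

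Independence of the messages and data processing give
$$\bar R_i\le\tfrac1nI(M_i;Y(N)\mid M_\Omega)\quad\text{if }N\le N_i,\ \ \mathcal O_i\subseteq\Omega,\ \ i\notin\Omega.\tag{15}$$

Let $V_k$ be the collection of messages in blocks $k+1,\dots,J$, and let $\tau_k$ be the largest noise level in block $k$. Put $q_0=0$, and define $q_k\in[0,P]$ by $g_{V_k}(\tau_k)=\ell_{q_k}(\tau_k)$. By Lemma 2(a), for every $N$ between the smallest and largest noise levels of block $k$,
$$\ell_{q_{k-1}}(N)\le g_{V_{k-1}}(N)\le g_{V_k}(N)\le\ell_{q_k}(N).\tag{16}$$
In particular, $q_{k-1}\le q_k$. Fix a block $k$, and write $[q,Q]=[q_{k-1},q_k]$ and $V=V_k$.

**One receiver.** One layer of nominal rate $\Gamma_i(q,Q)$ gives achievability. The converse follows from (15) and (16).

**Ordered stars: achievability.** Use Lemma 1 with nominal rates $x_i$. Split $M_*$ into parts $M_{*a}$ of rates $r_a$. The payloads are as follows.

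- Layer $b$ carries $M_b$.
- Layer $a\le f$ carries $M_{*a}$ and a part of $M_a$ of rate at most $x_a$.
- Layer $a>f$ carries $M_a$ and $M_{*a}$. The remaining bits of the messages $M_{a'}$, $a'\le f$, are XORed onto distinct positions of these parts of $M_*$. They fit because $\sum_{a'\le f}s_{a'}\le\sum_{a>f}r_a$.

By (7), receiver $i$ decodes the indices of layers $m,\dots,i$. The unknown part of its own payload has rate below $x_i$, so it recovers that payload. A receiver $a\le f$ also recovers the payloads of the layers $a'>f$ and removes $M_*$ from them.

Receiver $*$ tests the layers of $A$ in decreasing order. In layer $a$, the only unknown is $M_{*a}$, of rate below $y_a\le x_a$. This achieves (4), and time sharing gives the convex hull.

**Ordered stars: converse.** The star region is compact, convex and closed under decreasing rates. Given positive $\mu_1,\dots,\mu_m,\mu_*$, it therefore suffices to find a point of the region whose weighted sum is at least that of $\bar R$. Put
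$$\theta=\max_{a\le f}\mu_a,\qquad \lambda(u)=\min\{\mu_*,(\mu_*+\theta-u)^+\},$$
with $\theta=0$ if $f=0$.

Set $W_i=M_i$, and place $M_*$ as follows.

- If $f=0$, replace $W_1$ by $(M_1,M_*)$.
- If $f\ge1$, insert an extra index $o\in A$ immediately after $f$, with $W_o=M_*$, $N_o=N_f$ and $\mu_o=\bar R_o=0$.

Apply Lemma 4 to this list. The set $D$ of cells with $\beta_b>\nu_a$ is a valid parameter, by (11) and claim 2. Write $g_S=g_{(W_S,V)}$ and
$$d_i=\tfrac1nI(W_i;Y(N_i)\mid W_{T_i},V),\qquad e_a=\tfrac1nI(W_a;Y(N_*)\mid W_{A_{>a}},V).$$

We first show that
$$\sum_i\mu_i\bar R_i+\mu_*\bar R_*\le\sum_i\beta_id_i+\sum_a\lambda_ae_a.\tag{17}$$
By (15), $d_i\ge\bar R_i$. By independence and data processing, $d_a\ge e_a\ge0$.

If $f=0$, the chain rule and (15) give $d_1\ge\bar R_1+\bar R_*$ and $e_1\ge\bar R_*$. Since $\beta_1+\lambda_1\ge\mu_*$, (17) follows.

If $f\ge1$, the definition of $\lambda$ and $d_a\ge e_a$ give, for every $a\le o$,
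$$\beta_ad_a+\lambda_ae_a\ge\min\{\beta_a,\theta\}\,d_a+\mu_*e_a\ge\mu_ad_a+\mu_*e_a.$$
The chain rule and (15) give $\sum_{a\le o}e_a\ge\bar R_*$. Again (17) follows.

Next, independence implies that for each cell, with $S=S_{ab}$,
$$(g_{Sa}+g_{Sb}-g_S-g_{Sab})(t_{ab})=\tfrac1nI(W_a;W_b\mid Y(t_{ab}),W_S,V)\ge0.$$
Consequently,
$$\begin{aligned}
\sum_i\beta_id_i+\sum_a\lambda_ae_a
&\overset{(a)}\le\sum_S\int g_S\,d\sigma(S)\\
&\overset{(b)}\le\sum_S\int\ell_{p(S)}\,d\sigma(S)\\
&\overset{(c)}=\sum_i\beta_ix_i+\sum_a\lambda_ay_a.
\end{aligned}\tag{18}$$
Here (a) follows from (10). Inequality (b) holds state by state, by Lemma 3:

- for inner states, use Lemma 2(b) and $F(S)=0$;
- for $T_m=\varnothing$, use Lemma 2(a) with $\tau=N_*$ and $u=Q$;
- for $T_0$, use $\sigma(T_0)\le0$ and the first inequality in (16).

Equality (c) follows from (2), (3) and (10), because $w_{ab}=\lambda_a$ on $D$ and $w_{ab}=\beta_b-\beta_a$ elsewhere.

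It remains to identify the last line of (18). If $z_i=0$, then (1) shows that every edge adding $i$ has zero drop. All $c_{ab}$ involving $i$ then vanish, as do the rates of layer $i$. This applies to the extra index, since $\beta_o\ge\beta_1>0=\mu_o$. Deleting $o$ therefore leaves valid parameters for the original block, with the same layer rates.

For layers with $z_i>0$ we have $\beta_i=\mu_i$. Among these, a layer $a\le f$ has $\lambda_a=\mu_*$. A layer $a>f$ has $\beta_a\ge\theta$ by (11) and claim 1, so $\lambda_a=(\mu_*+\theta-\mu_a)^+$.

In (4), take $r_a=y_a$ if $\mu_a<\mu_*+\theta$, and $r_a=0$ otherwise. If $f\ge1$, give the whole extra rate $\sum_{a>f}r_a$ to an index attaining $\theta$. Taking equality in (4) gives a tuple that is nonnegative by Lemma 1. Its weighted sum is exactly the last line of (18). This proves the converse for ordered stars.

**Type I: achievability.** Suppose $(j,i)$ is missing. Use two independent layers. The upper has power $Q-u$ and nominal rate $\Gamma_1(u,Q)$, and carries the two messages other than $M_i$. The lower has power $u-q$ and nominal rate $\Gamma_1(q,u)$, and carries all three.

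Receiver $j$ tests only the upper layer, where $M_j$ is its only unknown. It succeeds if $R_j<\Gamma_j(u,Q)$.

Any other receiver $r$ tests both layers over all its unknown messages. A candidate wrong only in $M_i$ can occur only if $r\le i$. Such candidates are rejected because $R_i<\Gamma_i(q,u)\le\Gamma_r(q,u)$. Every other wrong candidate changes both payloads. These are rejected if the total unknown rate is below $\Gamma_r(q,Q)$.

This last condition follows from (5), since the set of messages unknown to $r$ has smallest element $r$ and is acyclic, with one exception. The exception occurs when $r=1$ knows nothing and receivers 2 and 3 know each other's messages. In that case, replace $(M_2,M_3)$ by $M_2\oplus M_3$ in the payloads, as in [5]. Receivers 2 and 3 are unaffected. Receiver 1 needs $R_1+\max\{R_2,R_3\}<\Gamma_1(q,Q)$, which follows from (5).

If no backward arc is missing, use only the lower layer, with $u=Q$.

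**Type I: converse.** Order an acyclic set $\mathcal V$ so that each member knows, within $\mathcal V$, only the messages of earlier members. Apply (15) at noise level $N_{\min\mathcal V}$, conditioning on $V$, on the block's messages outside $\mathcal V$, and on the messages of the earlier members. Summing and using (16) gives (5).

If $(j,i)$ is missing, let $W$ consist of $V$ and the block's messages other than $M_i$. By (16), $g_W(N_j)=\ell_u(N_j)$ for some $u\in[q,Q]$. Then (15), (16) and Lemma 2(a) give
$$\bar R_j\le(g_V-g_W)(N_j)\le\Gamma_j(u,Q),\qquad \bar R_i\le(g_W-g_{V_{k-1}})(N_i)\le\Gamma_i(q,u).$$

**Type II: achievability.** Adding the arc $(1,3)$ gives an ordered star with $f=2$. Its region consists of the triples dominated by an average of triples $(x_1,x_2,y_1)$. Time-share the corresponding parameters, using the whole messages in every segment.

Layer 1 carries $(M_1,M_3)$ at nominal rate $x_1$. Layer 2 carries $(M_2,M_3)$ at nominal rate
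$$I(U_2;Y_1)-I(U_2;U_{E_2})=\Gamma_1(q,Q)-x_1\ge x_2.$$
Receiver 2 knows $M_3$ and tests layer 2, with exponent $x_2$. Receiver 3 knows $M_1$ and tests layer 1, with exponent $y_1$. The exponents average over the segments, so both receivers succeed.

Receiver 1 tests both layers. Candidates wrong only in $M_1$ are rejected by layer 1, and those wrong only in $M_2$ by layer 2. All other wrong candidates change both payloads and face the total exponent $\Gamma_1(q,Q)$. The messages unknown to receiver 1 form an acyclic set, so (5) suffices.

**Type II: converse.** The proof of (5) is the same as for type I. The star converse also applies, since (15) remains valid when $M_3$ is added to the conditioning of receiver 1.

This completes the proof of Theorem 1. ∎

## References

[1] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

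[2] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, 2006.

[3] Y. Wu, "Broadcasting when receivers know some messages a priori," *Proc. IEEE ISIT*, 2007.

[4] J. W. Yoo, T. Liu and F. Xue, "Gaussian broadcast channels with receiver message side information," *Proc. IEEE ISIT*, 2009.

[5] B. Asadi, L. Ong and S. J. Johnson, "The capacity of three-receiver AWGN broadcast channels with receiver message side information," arXiv:1401.1239.

[6] B. Asadi, L. Ong and S. J. Johnson, "Optimal coding schemes for the three-receiver AWGN broadcast channel with receiver message side information," *IEEE Trans. Inf. Theory*, 2015; arXiv:1411.5461.

[7] J. Sima and W. Chen, "Joint network and Gelfand–Pinsker coding for 3-receiver Gaussian broadcast channels with receiver message side information," arXiv:1407.8409.

[8] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

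[9] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[10] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[11] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[12] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[14] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[15] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
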